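# How Much Observation Time Determines the Period of a Cyclic Poisson Process?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a cyclic Poisson process whose intensity has bounded variation over a period and is bounded away from zero. It is observed in sessions of non-increasing lengths $\ell_k\le1$, with $\sum\ell_k=\infty$, which start at non-random times at least one unit apart. We give a necessary and sufficient condition on the lengths for the sessions to admit a schedule under which the period can be estimated consistently. The condition is a randomized form of Shepp's series for covering the circle. For $\ell_k=\min\{1,\kappa/k\}$ it reads $\kappa I\ge1$, where $I$ is the relative entropy rate of the process with respect to the homogeneous process of the same mean rate. When the condition holds, an explicit schedule and estimator work without knowledge of the shape and without bounds on the period. When it fails and the period is drawn from a density, the data are equivalent in law to a homogeneous Poisson process under every schedule. We also show that non-random windows of total length $T$ allow errors $e^{-\gamma T}$ for every $\gamma<I$ and, on a set of periods of positive measure, for no $\gamma>I$.

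*Mathematics Subject Classification:* 60G55, 62M09, 62G20, 60G57

*Keywords and Phrases:* cyclic Poisson process, period, observation window, consistency, random covering, multiplicative chaos

## 1. Introduction

Helmers, Mangku and Zitikis [HMZ] (2001) study a kernel estimator of a cyclic Poisson intensity in a setting with three features:

a) A single realization is seen through growing windows $W_n$.

b) The windows are intervals, and they enter the results through their length $|W_n|$.

c) A sufficiently accurate estimator of the period is supplied.

They point out that c) is impossible for intensities that are constant almost everywhere, since the process then has the law of a homogeneous one. In this paper we drop b) and ask how little observation time makes c) possible. It turns out that the obstruction noticed by HMZ returns, at an exactly identifiable threshold, for intensities that are not constant.

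Let $X$ be a Poisson process on $\mathbf R$ with intensity $\lambda(t)=f(t/\tau)$, where $\tau>0$. **Throughout, the shape $f$ is right-continuous, has smallest positive period 1, has bounded variation on $[0,1]$, and satisfies $\inf f>0$.** Put

$$\theta=\int_0^1f,\qquad I=\int_0^1f\log\frac f\theta>0,\qquad \sigma^2=\int_0^1f\log^2\frac f\theta>0. \tag{1.1}$$

Fix lengths $1\ge\ell_1\ge\ell_2\ge\dots>0$ with $\sum\ell_k=\infty$. A *schedule* is a non-random real sequence $(t_k)$ such that $|t_k-t_l|\ge1$ for $k\ne l$. The windows are

$$W_n=\bigcup_{k\le n}[t_k,t_k+\ell_k),\qquad |W_n|=\ell_1+\dots+\ell_n. \tag{1.2}$$

Our condition is

$$\sum_{n=1}^\infty\frac1{n^2}\exp\big\{I|W_n|+\sigma B(|W_n|)\big\}=\infty\quad\text{a.s.}, \tag{1.3}$$

where $B$ is an auxiliary standard Brownian motion. It involves neither the schedule nor the period. The series diverges with probability 0 or 1 (Lemma 3.1).

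Before stating the results we define the estimators. For $j\ge1$ let

$$n_j=\min\{n:|W_n|\ge j\},\qquad U_j=W_{n_j},\qquad\text{so that } j\le|U_j|<j+1.$$

For the purposes of estimation we first shorten each $\ell_k$ to $\min\{\ell_k,k^{-1}\log^2(k+7)\}$, and we form $W_n$, $n_j$ and $U_j$ from the shortened sessions.

Let $\mathcal N_j$ be the set of multiples of $1/(j^8n_j)$ in $[1/j,j]$. Let $\mathcal G_j$ be the set of 1-periodic right-continuous step functions $g$ that have at most $2\lceil j^{1/3}\rceil$ steps on $[0,1)$, jumps only in $j^{-1}\mathbf Z$, values in $\{1/j,2/j,\dots\}$, and $\int_0^1g\le1$. Put

$$M_j(\mu,g)=\int_{U_j}\log g(\mu t)\,X(dt)-\log n_j-j^{2/5}\Big(1+\frac1\mu\Big). \tag{1.4}$$

Let $(\hat\jmath,\hat\nu,\hat g)$ maximize (1.4) over $j\le|W_n|$, $\mu\in\mathcal N_j$ and $g\in\mathcal G_j$, with ties broken in a fixed order. Set $\hat\tau_n=1/\hat\nu$.

The intensity is estimated by the HMZ formula on a sub-window. Let $m$ be the largest integer with $n_m^2\le n_{\lfloor\hat\jmath/2\rfloor}$, and let $h=m^{-1/5}$. For a Lipschitz probability density $K$ vanishing outside $[-1,1]$, put

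$$\hat\lambda_n(s)=\frac{\hat\tau_n}{|U_m|h}\sum_{k=-\infty}^\infty\int_{U_m}K\Big(\frac{x-(s+k\hat\tau_n)}h\Big)X(dx). \tag{1.5}$$

When these prescriptions are empty, both estimators are set to 1.

**Theorem 1.1** *Let $t_k=k+\sqrt k$ and let (1.3) hold. Then, for every $\tau>0$, we have $\hat\tau_n\to\tau$ a.s., and $\hat\lambda_n(s)\to\lambda(s)$ a.s. at each continuity point $s$ of $\lambda$. If $|W_n|/\log n\to\kappa\in(1/I,\infty)$, then*

$$|\hat\tau_n-\tau|\le n^{-1+o(1)}\quad\text{a.s.} \tag{1.6}$$

The estimators use no information about $f$ or $\tau$. Some care with the schedule is necessary. If $t_k=k$, $\sum\ell_k^3<\infty$ and $f$ is Lipschitz, then the frequencies $\nu$ and $\nu+1$ give equivalent laws by Kakutani's theorem.

Our second result says that no schedule or estimator can do with less than (1.3). Let $\mathbf P_\tau$ be the law of $X$ restricted to $\bigcup_nW_n$. Let $\mathbf Q$ be the corresponding law for the constant intensity $\theta$.

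**Theorem 1.2** *Let (1.3) fail, and take any schedule. Then $\mathbf P_\tau$ is singular to $\mathbf Q$ for almost every $\tau$, but for every probability density $\pi$ on $(0,\infty)$*

$$\int_0^\infty\mathbf P_\tau\,\pi(\tau)\,d\tau\quad\text{and}\quad\mathbf Q\quad\text{are mutually absolutely continuous.} \tag{1.7}$$

*Consequently, even if $f$ is known, every estimator of $\tau$ is consistent only on a Lebesgue null set of periods. For $s\neq0$, no estimator of $\lambda(s)$ is consistent for almost all $\tau$.*

Below the threshold, almost any period named in advance can thus be told apart from homogeneity with certainty. Nevertheless the period cannot be found, and its presence cannot be detected consistently.

**Corollary 1.1** *Let $\ell_k=\min\{1,\kappa/k\}$. A schedule admitting a consistent estimator of the period exists if and only if $\kappa I\ge1$.*

For example, let $f$ equal 1 on one half of the period and 3 on the other. Then $1/I=2/\log(27/16)\approx3.82$, so lengths $4/k$ suffice and lengths $3/k$ do not.

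The theorems also decide the cases near the boundary. Suppose that

$$\log n=I|W_n|+(c+o(1))\,\sigma\sqrt{2|W_n|\log\log|W_n|}.$$

By Lemma 3.1 and the law of the iterated logarithm, (1.3) holds for $c<1$ and fails for $c>1$.

The constant $I$ also governs the accuracy that can be reached with windows of arbitrary form.

**Theorem 1.3** *(i) Let $W_n$ be any non-random Borel sets of finite measure with $|W_n|\to\infty$. Let $\tilde\tau_n$ be any estimator based on $X$ in $W_n$, possibly using $f$. For $\gamma>I$ and $0<a<b<\infty$,*

$$\int_a^b\mathbf P_\tau\big\{|\tilde\tau_n-\tau|\le e^{-\gamma|W_n|}\big\}\,d\tau\to0.$$

*(ii) Let $0<\gamma<I$ and $1/I<\kappa<1/\gamma$. Use the windows (1.2) with $t_k=k+\sqrt k$ and $\ell_k=\min\{1,\kappa/k\}$. Then, for every $\tau$, almost surely $|\hat\tau_n-\tau|\le e^{-\gamma|W_n|}$ for all large $n$.*

The optimal exponent is therefore approached by windows lying just above the threshold at which consistency is lost.

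For interval windows, the period of a Poisson intensity has been estimated by Vere-Jones (1982), Helmers and Mangku (2003), and Belitser, Serra and van Zanten (2013). For white noise see Golubev (1988) and Serra (2026). The rates there are polynomial in $|W_n|$, the regular one being $|W_n|^{-3/2}$. A known shape with jumps gives $|W_n|^{-2}$ (Kutoyants, 1998).

The benefit of widely spread observations is known in other models. Saunders, Naylor and Allan (2006) compare geometric schedules numerically. Ferrie, Granade and Cory (2011) discuss exponentially accurate estimation of the frequency of a known sinusoid from quantum measurements. Capacity limits the error exponent when a parameter may be freely encoded for a channel (see Merhav, 2012), and Theorem 1.3(i) is a strong converse of that familiar type. Here, however, the signal is given and only the window is chosen. We know of no earlier necessary and sufficient condition such as (1.3), and of no earlier determination of the best exponent for an unknown shape.

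## 2. Discussion: a connection with random covering of the circle

Dvoretzky (1956) asked when independent uniformly placed arcs of lengths $\ell_1\ge\ell_2\ge\dots$ cover the circle. Shepp (1972) proved that they do so almost surely if and only if

$$\sum_{n}n^{-2}\exp(\ell_1+\dots+\ell_n)=\infty.$$

Condition (1.3) has the same form. To see why, write the likelihood ratio of the frequency $\nu=1/\tau$ against $\mathbf Q$ as

$$L_n(\nu)=\exp\Big\{\int_{W_n}\log\frac{f(\nu t)}\theta\,X(dt)-\int_{W_n}\big(f(\nu t)-\theta\big)dt\Big\}. \tag{2.1}$$

Under $\mathbf Q$ this is a product of independent factors of mean one. Hence $L_n(\nu)\,d\nu$ is a martingale of random measures in the sense of Kahane (1987), and (1.7) says that it does not degenerate. In the covering problem, the normalized indicator of the uncovered set plays the same role, and it equals about $\exp(\sum_{k\le n}\ell_k)$ at a surviving point. Here its value at the true frequency is about $\exp\{I|W_n|+\sigma B(|W_n|)\}$.

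Several of our tools are borrowed:

- Examining a martingale under the tilted law follows Lyons, Pemantle and Peres (1995), and the truncated second moment is used as in Berestycki (2017).
- Such martingales yield detection thresholds in Arias-Castro, Candès, Helgason and Zeitouni (2008).
- Criterion (1.4) is a complexity-penalized likelihood in the spirit of Barron and Cover (1991).
- Separating $f$ from shapes of shorter period is the identifiability device of Golubev (1988) and Serra (2026).

The work specific to our problem is to obtain a correlation bound valid for all schedules, and to learn the shape and reject the harmonics at a cost below the Brownian fluctuation. By the Cameron–Martin theorem, a cost of order $|W_n|^\beta$ with $\beta<1/2$ has no effect on the criterion. This is why not knowing the shape does not move the threshold.

## 3. Proofs

We write $\nu=1/\tau$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. For a 1-periodic function $g$, the norm $\|g\|$ is the sum of $\sup|g|$ and the variation over a period, $\hat g(p)$ are the Fourier coefficients, and $\int g=\int_0^1g$. Constants may depend on the fixed model and, in almost sure statements, on the realization.

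We repeatedly use the formula

$$\mathbf E\exp\int\phi\,dX=\exp\int(e^{\phi}-1)\lambda\,dt. \tag{3.1}$$

We also use the bound $X(U_j\setminus U_{j-1})=O(\log j)$ a.s., which follows from the Borel–Cantelli lemma. Put

$$Y_j=Ij+\sigma B(j)-\log n_j,\qquad \Lambda_j=\int_{U_j}\log\frac{f(\nu t)}\theta X(dt),\qquad Z_j=\Lambda_j-\log n_j,$$

and let $\psi(t)=(1+t)^{4/9}-1$. The first two lemmas serve both Theorem 1.1 and Theorem 1.2.

**Lemma 3.1** *Exactly one of the following holds almost surely:*

*(i) $Y_j\ge\psi(j)$ infinitely often, and the series in (1.3) diverges;*

*(ii) $Y_j\le-\psi(j)$ for all large $j$, and the series converges.*

*In case (ii), $\log n_j\ge Ij/2$ for all large $j$.*

**Proof.** The tail event $\{\sup Y_j<\infty\}$ has probability 0 or 1. Since $\psi'\in L^2(0,\infty)$, the Cameron–Martin theorem shows that $\{\sup(Y_j+c\psi(j))<\infty\}$ has the same probability for every real $c$. Taking $c=\pm2$ gives the alternative for $Y_j$. The last assertion follows from $B(j)/j\to0$.

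Let $H_n=I|W_n|+\sigma B(|W_n|)$. The variables $-\inf_{t\ge j}\{I(t-j)+\sigma(B(t)-B(j))\}$ have a common exponential law, so they are $O(\log j)$. Hence

$$\sum_{n\ge n_j}n^{-2}e^{H_n}\ge\exp\{Y_j-O(\log j)\},$$

which is unbounded in case (i).

In case (ii), for large $j$ and $n_j\le n<n_{j+1}$, the quantity $H_n\le Ij+\sigma B(j)+O(\log j)$ does not exceed the left-hand side of

$$\min\{\log n-j^{2/5},\,2Ij\}\le\log n-4\log\log n. \tag{3.2}$$

Inequality (3.2) holds for large $n$, as one sees by treating $j\le(\log n)/(4I)$ and its complement separately. So the series converges. □

For the lengths in Corollary 1.1 we have $Y_j=(I-1/\kappa)j+\sigma B(j)+O(1)$. The corollary therefore follows from Lemma 3.1 and Theorems 1.1 and 1.2.

**Lemma 3.2** *Suppose that $\nu$ is such that*

$$\int_{U_j}\phi(\nu t)\,dt=j\int\phi+O(j^{1/4}) \tag{3.3}$$

*for $\phi=f\log(f/\theta)$ and $\phi=f\log^2(f/\theta)$. Then almost surely $\Lambda_j/j\to I$. Moreover, almost surely $Z_j\ge j^{3/7}$ infinitely often if (1.3) holds, and $Z_j\le-j^{3/7}$ for all large $j$ if it fails.*

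**Proof.** The increments of $\Lambda_j$ are independent and have bounded fourth moments. By (3.3), $\mathbf E\Lambda_j=Ij+O(j^{1/4})$ and $\mathbf{Var}\,\Lambda_j=\sigma^2j+O(j^{1/4})$.

The embedding of Skorokhod (1965) represents the sequence $\Lambda_j-\mathbf E\Lambda_j$ in law as $B'(T_j)$. Here $B'$ is a Brownian motion, $\mathbf ET_j=\mathbf{Var}\,\Lambda_j$, and the increments of $T_j$ are independent with bounded variances. Kolmogorov's strong law gives $T_j=\sigma^2j+O(j^{1/2}\log j)$. The Gaussian maximal inequality and the Borel–Cantelli lemma then give $B'(T_j)-B'(\sigma^2j)=O(j^{1/4}\log j)$.

We may thus take $Z_j=Y_j+O(j^{1/3})$, and Lemma 3.1 applies. □

### 3.1 Proof of Theorem 1.1

We first check that shortening the sessions is harmless. The shortened lengths are non-increasing. If infinitely many are changed, the new windows satisfy $|W_k|\ge k\ell_k\ge\log^2k$ infinitely often, and the terms of (1.3) are unbounded.

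If finitely many are changed, $|W_n|$ is eventually shifted by a constant, and (1.3) is preserved because $B$ has stationary increments. This second case occurs when $|W_n|\sim\kappa\log n$, since $\ell_k\le|W_k|/k$.

We therefore assume $\ell_k\le k^{-1}\log^2(k+7)$. Then $|W_n|=O(\log^3n)$, and $n_j\ge\exp(cj^{1/3})$ for large $j$.

For large $j$ put $N=j^8$ and $\epsilon_j=j^{1/3}\log(j+1)$. Let $i_0=i_0(j)$ be the least $i$ with $n_i\ge N^{35}$. Then $2\le i_0=O(\log^3j)$ and $X(U_{i_0})=O(\log^4j)$.

Every $g\in\mathcal G_j$ satisfies $\|g\|\le3j$ and $|\log g|\le\log j$. Also $\log\#\mathcal G_j=O(\epsilon_j)$. Consequently, the points in $U_{i_0}$ contribute $O(\epsilon_j)$ to every log-likelihood below.

Lemmas 3.3 and 3.4 provide the deterministic estimates. Lemmas 3.5 and 3.6 then bound the criterion from below and from above.

**Lemma 3.3** *Let $j$ be large, $i_0\le i\le i'\le j$ and $N^4/n_i\le|\xi|\le N^2$. Then*

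$$\Big|\int_{U_{i'}\setminus U_i}\mathrm e(\xi t)\,dt\Big|\le N^{-3}.$$

**Proof.** We use two classical bounds (Graham and Kolesnik, 1991, Theorems 2.1 and 2.2) for $\sum\mathrm e(\phi(k))$ over an interval of length $L$. The sum is $O(1/\eta)$ if $\phi'$ is monotone and stays at distance at least $\eta$ from $\mathbf Z$. It is $O(L\eta^{1/2}+\eta^{-1/2})$ if $|\phi''|\asymp\eta$.

Take $\phi(x)=\xi(x+\sqrt x)$. Use the first bound for $|\xi|\le1/4$, and the second on dyadic blocks otherwise. This gives

$$\Big|\sum_{k\le L}\mathrm e(\xi t_k)\Big|\le C\big(|\xi|^{-1}+|\xi|^{1/2}L^{3/4}\big).$$

Put $r=n_i$ and $L(u)=\#\{k\le n_{i'}:\ell_k>u\}$. Since $\ell_k\le Ck^{-9/10}$, we have $L(u)\le Cu^{-10/9}$. The integral in the lemma equals

$$\int_0^{\ell_r}\mathrm e(\xi u)\sum_{r<k\le L(u)}\mathrm e(\xi t_k)\,du=O\big(\ell_r/|\xi|+|\xi|^{1/2}\ell_r^{1/6}\big).$$

Now $\ell_r\le(j+1)/r$ and $\ell_r^{1/6}\le Cr^{-1/7}\le CN^{-5}$. The bound is therefore $O(jN^{-4})$. □

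**Lemma 3.4** *Fix $A>0$. Let $j$ be large, $i_0\le i\le i'\le j$, $\Delta=U_{i'}\setminus U_i$ and $\mu\in[1/j,j]$. Call an integer pair $(p,q)\ne(0,0)$ with $|p|,|q|\le N$ resonant if $|p\nu-q\mu|<N^4/n_i$. Let $g,v\ge0$ be 1-periodic, with $\|g\|\le Aj$ and $\|v\|\le A$, and let $\hat v(p)=0$ for every resonant pair. Then*

$$\int_\Delta g(\mu t)v(\nu t)\,dt\le|\Delta|\int g\int v+O(1). \tag{3.4}$$

*Furthermore, for every real 1-periodic $g$ with $\|g\|\le Aj$,*

$$\int_\Delta g(\nu t)\,dt=|\Delta|\int g+O(1). \tag{3.5}$$

*The error terms are uniform in $i,i',\mu,g,v$.*

**Proof.** Convolve $x\mapsto\sup_{|y|\le N^{-1/2}}g(x+y)$ with the Fejér kernel of degree $N$, and add $C\|g\|N^{-1/2}$. The result is a trigonometric polynomial $g^+\ge g$ of degree at most $N$, with

$$\sup g^+\le C\|g\|,\qquad \int(g^+-g)\le C\|g\|N^{-1/2}.$$

Define $v^+$ in the same way, and expand $\int_\Delta g^+(\mu t)v^+(\nu t)\,dt$ over the pairs $(p,q)$.

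The pair $(0,0)$ contributes $|\Delta|\int g\int v+O(j^2N^{-1/2})$. By Lemma 3.3, the non-resonant pairs contribute $O(N^2\cdot j\cdot N^{-3})$.

Since $N^4/n_i\le N^{-31}$, a resonant pair has $p\ne0$, and two distinct resonant pairs differ in both coordinates. On these pairs $\widehat{v^+}(p)=\widehat{(v^+-v)}(p)$. By the Cauchy–Schwarz and Bessel inequalities, they contribute at most

$$|\Delta|\,\|g^+\|_2\,\|v^+-v\|_2=O(j^2N^{-1/4})=O(1).$$

This proves (3.4). To get (3.5), take $\mu=\nu$ and $v=1$, and apply (3.4) to $g-\inf g$ and to $\sup g-g$. □

In particular, (3.3) holds with error $O(\log^3j)$, uniformly over functions $\phi$ of bounded norm. So Lemma 3.2 is available for every $\tau$.

**Lemma 3.5** *Let $M_j^*=\max_{\mu,g}M_j(\mu,g)$. Almost surely, for all $j\geq1$,*

$$M_j^*\ge Z_j-j^{2/5}(1+\tau)-O(\epsilon_j).$$

**Proof.** It suffices to consider large $j$. Let $u=f/\theta$ and $l=\lceil j^{1/3}\rceil$. Choose $0=x_0\le\dots\le x_l=1$ so that $u$ oscillates by at most $\|u\|/l$ on each open interval between consecutive points.

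Cut $[0,1)$ at all the points $\lfloor jx_k\rfloor/j$ and $\lceil jx_k\rceil/j$. On each piece, let $g_0$ be the mean of $u$, rounded down to a multiple of $1/j$. Then $g_0\in\mathcal G_j$, and both $\|g_0\|$ and $\|1/g_0\|$ are bounded. The pieces containing some $x_k$ in their interior have total length at most $l/j$. Therefore

$$\int\Big(\frac{u^2}{g_0}-u\Big)=\int\frac{(u-g_0)^2}{g_0}+\int(u-g_0)=O(l^{-2}+l/j)=O(j^{-2/3}). \tag{3.6}$$

Take $\mu_0\in\mathcal N_j$ within $1/(Nn_j)$ of $\nu$, and let $\Delta=U_j\setminus U_{i_0}$. For $t\in\Delta$ we have $0\le t\le3n_j$. Hence $g_0(\mu_0t)=g_0(\nu t)$ unless $\nu t$ is within $3/N$ of $j^{-1}\mathbf Z$. By (3.5), these exceptional $t$ have measure $O(1)$. Using (3.1), (3.5) and (3.6),

$$\log\mathbf E\exp\int_\Delta\log\frac{u(\nu t)}{g_0(\mu_0t)}X(dt)=\theta\int_\Delta\Big(\frac{u^2(\nu t)}{g_0(\mu_0t)}-u(\nu t)\Big)dt\le Cj^{1/3}.$$

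Markov's inequality and the Borel–Cantelli lemma give $\int_{U_j}\log g_0(\mu_0t)X(dt)\ge\Lambda_j-O(\epsilon_j)$. Since $j^{2/5}|1/\mu_0-\tau|=O(1)$, the lemma follows. □

For the upper bound we classify the trial frequencies. Given $\mu\in\mathcal N_j$, let

$$d=\min_{1\le p,q\le N}|p\nu-q\mu|,$$

and fix a coprime pair $(p,q)$ attaining the minimum. Let $i=i(\mu)$ be the least index in $[i_0,j)$ with $n_id\ge N^4$, or $i=j$ if there is none. Then

$$i>i_0\quad\Longrightarrow\quad|p\nu-q\mu|<N^4/n_{i-1}. \tag{3.7}$$

Define

$$f_p(x)=\frac1p\sum_{k=0}^{p-1}f\Big(x+\frac kp\Big),\qquad \delta=\inf_{p\ge2}\int\big(\sqrt f-\sqrt{f_p}\big)^2.$$

Each integral is positive because the smallest period of $f$ is 1. Also $f_p\to\theta$ uniformly. Hence $\delta>0$.

**Lemma 3.6** *Almost surely, for large $j$ and uniformly in $\mu\in\mathcal N_j$ and $g\in\mathcal G_j$,*

$$M_j(\mu,g)\le Z_{i-1}-\delta i\,\mathbf 1\{p\ge2\}-j^{2/5}(1+1/\mu)+O(\epsilon_j).$$

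**Proof.** Put $\Delta_1=U_i\setminus U_{i_0}$ and $\Delta_2=U_j\setminus U_i$. Let

$$R=\int_{\Delta_1\cup\Delta_2}\log g(\mu t)X(dt)-\int_{\Delta_1}\log\frac{f_p(\nu t)}\theta X(dt).$$

With $v=\theta f/f_p$, formula (3.1) gives

$$\log\mathbf Ee^R=\int_{\Delta_1}g(\mu t)v(\nu t)dt+\int_{\Delta_2}g(\mu t)f(\nu t)dt-\int_{\Delta_1\cup\Delta_2}f(\nu t)dt. \tag{3.8}$$

If $\Delta_2$ is non-empty, it has no resonant pairs, by the definition of $i$.

Suppose that $\Delta_1$ is non-empty and that $(p',q')$ is resonant for it. By (3.7),

$$|p'q-pq'|\,\nu=|q(p'\nu-q'\mu)-q'(p\nu-q\mu)|\le2N^{-30}.$$

Hence $p'q=pq'$, and $p'$ is a non-zero multiple of $p$. The average of $v$ over the shifts by multiples of $1/p$ is the constant $\theta$. Thus $\hat v(p')=0$ and $\int v=\theta$. Moreover, $\|v\|$ is bounded uniformly in $p$.

Lemma 3.4 therefore applies to all three integrals in (3.8). Since $\int g\le1$, it gives $\mathbf Ee^R\le C$.

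At most $N^{37}n_j/n_{i-1}$ grid points have a given index $i$. For $i>i_0$ this follows from (3.7), which confines $\mu$ to $N^2$ intervals of length $2N^4/n_{i-1}$. For $i=i_0$ it follows from $\#\mathcal N_j\le jNn_j$ and $n_{i_0-1}<N^{35}$. By Markov's inequality, outside an event of probability $O(j^{-2})$ all pairs $(\mu,g)$ satisfy

$$R\le\log(n_j/n_{i-1})+\log(j^3N^{37}\#\mathcal G_j)=\log(n_j/n_{i-1})+O(\epsilon_j). \tag{3.9}$$

Next let $R'=\int_{\Delta_1}\log(f_p/f)(\nu t)\,X(dt)$, which vanishes for $p=1$. For $p\ge2$, (3.1) and (3.5) give

$$\log\mathbf Ee^{R'/2}=\int_{\Delta_1}\big(\sqrt{ff_p}-f\big)(\nu t)\,dt\le-\frac\delta2|\Delta_1|+O(1).$$

There are at most $Nj$ pairs $(p,i)$. Hence almost surely, uniformly in these pairs,

$$R'\le-\delta i\,\mathbf 1\{p\ge2\}+O(\epsilon_j). \tag{3.10}$$

Finally,

$$\int_{U_j}\log g(\mu t)X(dt)=R+R'+\Lambda_{i-1}+O(\epsilon_j).$$

Combining this with (3.9) and (3.10) proves the lemma. □

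We now prove the three assertions of the theorem.

*The period.* By Lemmas 3.2 and 3.5, $\sup_jM_j^*=\infty$. Hence $\hat\jmath\to\infty$ almost surely. Write $j=\hat\jmath$, and let $i,p,q$ be the indices attached to $\hat\nu$. By maximality, $M_j(\hat\nu,\hat g)\ge M^*_{i-1}$. Lemmas 3.5 and 3.6 then give

$$j^{2/5}(1+\hat\tau_n)+\delta i\,\mathbf 1\{p\ge2\}\le i^{2/5}(1+\tau)+O(\epsilon_j). \tag{3.11}$$

Since $\epsilon_j=o(j^{2/5})$, this forces $i\ge cj$ for some $c>0$. Therefore, eventually, $i>i_0$, $p=1$ and $\hat\tau_n\le\tau+o(1)$.

By (3.7), $q\hat\nu\to\nu$, that is, $\hat\tau_n/q\to\tau$. So $q=1$ eventually. Returning to (3.11) and (3.7), we conclude that

$$i/\hat\jmath\to1,\qquad|\hat\tau_n-\tau|=O\big(\hat\jmath^{\,32}/n_{i-1}\big)\to0. \tag{3.12}$$

*The rate.* Suppose that $|W_n|\sim\kappa\log n$ with $\kappa I>1$. Then $\log n_j\sim j/\kappa$ and $Z_j\sim(I-1/\kappa)j$. With $J=\lfloor|W_n|\rfloor$, Lemmas 3.5 and 3.6 give

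$$(I-1/\kappa-o(1))J\le M_J^*\le M^*_{\hat\jmath}\le(I-1/\kappa+o(1))\hat\jmath.$$

Hence $\hat\jmath\sim J$ and $\log n_{i-1}\sim\log n$. Now (1.6) follows from (3.12).

*The intensity.* We have $m\to\infty$ and $m\le\hat\jmath$. By (3.12),

$$n_m|\hat\tau_n-\tau|=O\big(\hat\jmath^{\,32}\,n_{\lfloor\hat\jmath/2\rfloor}^{-1/2}\big)=O(1/\hat\jmath).$$

Let $\bar\lambda_m(s)$ be (1.5) with $\tau$ in place of $\hat\tau_n$. For each $x\in U_m$ only boundedly many $k$ contribute, and they satisfy $|k|=O(n_m)$. Since $K$ is Lipschitz,

$$\hat\lambda_n(s)-\bar\lambda_m(s)=O\Big(\frac{X(U_m)}{mh^2\,\hat\jmath}\Big)\to0.$$

It remains to treat $\bar\lambda_m(s)$ for non-random $m\to\infty$. The 1-periodic function $y\mapsto f(y)\sum_kK((\tau y-s-k\tau)/h)$ has bounded norm. So (3.5) gives

$$\mathbf E\bar\lambda_m(s)=\int_{-1}^1K(x)\lambda(s+hx)\,dx+O\Big(\frac{\log^3m}{mh}\Big)\to\lambda(s).$$

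In the same way, the second and fourth cumulants are $O((mh)^{-1})$ and $O((mh)^{-3})$. The fourth central moment is thus $O(m^{-8/5})$, which is summable. Hence $\bar\lambda_m(s)\to\lambda(s)$ almost surely, and Theorem 1.1 is proved. □

### 3.2 Proof of Theorem 1.2

The sessions are not shortened in this subsection, and we write $\mathbf P^\nu=\mathbf P_{1/\nu}$. For a Borel set $\Delta$ put

$$V(\Delta)=\sum_{r\in\mathbf Z}|\Delta\cap[r,r+1)|^2.$$

A unit interval overlaps at most two sessions. Hence a union of sessions satisfies $V(\Delta)\le2\sum\ell_k^2$, the sum being over those sessions. The next lemma allows us to treat all schedules at once.

**Lemma 3.7** *Let $\phi$ be real and 1-periodic, with $\|\phi\|<\infty$ and $\int\phi=0$, and let $b>0$. For every Borel set $\Delta\subset\mathbf R\setminus[-2,2]$ of finite measure,*

$$\int_0^b\!\!\int_0^b\Big(\int_\Delta\phi(\nu t)\phi(\mu t)\,dt\Big)^2d\nu\,d\mu\le C\,V(\Delta), \tag{3.13}$$

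$$\int_0^b\Big(\int_\Delta\phi(\nu t)\,dt\Big)^2d\nu\le C\,|\Delta|\,V(\Delta)^{1/2}, \tag{3.14}$$

*where $C$ depends only on $\phi$ and $b$.*

**Proof.** Let $w$ be a multiple of a dilated Fejér kernel on $\mathbf R$, chosen so that $w\ge1$ on $[0,b]$ and its Fourier transform vanishes outside $[-1,1]$. Put

$$\rho(t,u)=\int_{\mathbf R}\phi(\nu t)\phi(\nu u)w(\nu)\,d\nu.$$

The left-hand sides of (3.13) and (3.14) are at most $\iint_{\Delta^2}\rho^2$ and $\iint_{\Delta^2}\rho$, respectively. By the Cauchy–Schwarz inequality it suffices to prove that $\iint_{\Delta^2}\rho^2\le CV(\Delta)$.

The Fourier series of $\phi$, dilated by $t$ or by $u$, converges in $L^2(w)$, and $|\hat\phi(p)|\le C/|p|$. Hence

$$|\rho(t,u)|\le C\sum_{(p,q)\in\mathcal M}|pq|^{-1},\qquad\mathcal M=\{(p,q):pq\ne0,\ |pt-qu|\le1\}.$$

Because $|t|,|u|>2$, each coordinate of a pair in $\mathcal M$ determines the other. So $\sum_{\mathcal M}|pq|^{-2/3}\le\sum_{p\ne0}|p|^{-4/3}$, and another application of the Cauchy–Schwarz inequality gives

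$$\rho(t,u)^2\le C\sum_{pq\ne0}|pq|^{-4/3}\,\mathbf 1\{|pt-qu|\le1\}.$$

Let $\alpha_r(p)=|\{t\in\Delta:pt\in[r,r+1)\}|$. Up to endpoints, these sets refine the partition of $\Delta$ by unit intervals. Thus $\sum_r\alpha_r(p)^2\le V(\Delta)$, and

$$\iint_{\Delta^2}\mathbf 1\{|pt-qu|\le1\}\,dt\,du\le\sum_{|r-r'|\le1}\alpha_r(p)\alpha_{r'}(q)\le3V(\Delta).$$

Summation over $p$ and $q$ finishes the proof. □

By Lemma 3.1, $n_j\ge e^{Ij/2}$ for large $j$. It follows that $|W_n|=O(\log n)$, that $\ell_n\le|W_n|/n=O(n^{-1}\log n)$, and that

$$\sum_{k>2^i}\ell_k^2=O(i^22^{-i}). \tag{3.15}$$

Only finitely many sessions meet $[-2,2]$.

**Lemma 3.8** *For almost every $\nu$, we have $\mathbf P^\nu$-almost surely that $L_n(\nu)\to\infty$ and $L_n(\nu)=O(n/\log^4n)$.*

**Proof.** The set $\Delta_j=U_{j+1}\setminus U_j$ has $|\Delta_j|\le2$ and $V(\Delta_j)\le4\ell_{n_j}=O(je^{-Ij/2})$. For $\phi$ of bounded variation and mean zero, (3.14) shows that the $L^2(0,b)$ norms of $\nu\mapsto\int_{\Delta_j}\phi(\nu t)\,dt$ are summable, for every $b$.

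Hence, for almost every $\nu$, relation (3.3) holds with error $O(1)$ for $f$, $f\log(f/\theta)$ and $f\log^2(f/\theta)$. For such $\nu$ and $n_j\le n<n_{j+1}$,

$$\log L_n(\nu)=\Lambda_j+O(\log j).$$

By Lemma 3.2, this tends to infinity and is eventually at most $\min\{\log n-j^{2/5},2Ij\}$. Now apply (3.2). □

The first assertion of Lemma 3.8 shows that $\mathbf P^\nu$ is singular to $\mathbf Q$ for almost every $\nu$.

To prove (1.7), it suffices to show that $\mathbf P^E=\int_E\mathbf P^\nu d\nu$ is equivalent to $\mathbf Q$ for every Borel set $E\subset(0,b]$ of positive measure and every $b$.

**Lemma 3.9** *We have $\mathbf P^E\ll\mathbf Q$.*

**Proof.** Fix $D>0$. For $J\le\infty$ let

$$G_J(\nu)=\{L_{2^i}(\nu)\le D\,2^ii^{-4}\text{ for all integers }1\le i\le J\}.$$

For finite $J$ and $1\le i\le J$, put

$$\tilde L_J=\int_EL_{2^J}(\nu)\mathbf 1_{G_J(\nu)}\,d\nu,\qquad \Gamma_i(\nu,\mu)=\frac1\theta\int_{W_{2^J}\setminus W_{2^i}}(f(\nu t)-\theta)(f(\mu t)-\theta)\,dt.$$

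On $G_J(\nu)$, bound the factor $L_{2^i}(\nu)$ by $D2^ii^{-4}$. The factor $L_{2^i}(\mu)$ has $\mathbf Q$-mean one and is independent of the later sessions. By (3.1), for every $i$,

$$\mathbf E_{\mathbf Q}\big[L_{2^J}(\nu)L_{2^J}(\mu)\mathbf 1_{G_J(\nu)}\big]\le D\,2^ii^{-4}\exp\Gamma_i(\nu,\mu). \tag{3.16}$$

Choose $i_1\geq1$ so that the sessions with $k>2^{i_1}$ miss $[-2,2]$, and let $J>i_1$. For each pair $(\nu,\mu)$, use (3.16) with the least $i\in[i_1,J]$ such that $\Gamma_i\le1$. Such an $i$ exists because $\Gamma_J=0$.

If this $i$ exceeds $i_1$, then $\Gamma_{i-1}>1$. By Chebyshev's inequality, (3.13) and (3.15), the pairs in $E^2$ with that property have measure $O(i^22^{-i})$, uniformly in $J$. Therefore

$$\sup_J\mathbf E_{\mathbf Q}\tilde L_J^2\le CD\Big(1+\sum_ii^{-2}\Big)<\infty.$$

For an event $A$ depending on finitely many sessions, take $J$ large to obtain

$$\int_E\mathbf P^\nu\big(A\cap G_\infty(\nu)\big)\,d\nu\le\mathbf E_{\mathbf Q}[\mathbf 1_A\tilde L_J]\le C_D\,\mathbf Q(A)^{1/2}.$$

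By the monotone class theorem, the inequality between the outer terms extends to all events. As $D\uparrow\infty$, Lemma 3.8 shows that the left-hand side increases to $\mathbf P^E(A)$. So $\mathbf Q(A)=0$ implies $\mathbf P^E(A)=0$. □

By Lemma 3.9, the $\mathbf Q$-martingale $\int_EL_n(\nu)\,d\nu$ converges to the density of $\mathbf P^E$. This limit is positive with positive probability.

For each fixed $r$, the factor $L_r(\nu)$ lies between two positive random bounds that do not depend on $\nu$. Positivity of the limit is therefore a tail event of the independent sessions, and it has probability one. This proves (1.7).

Finally, suppose that statistics $T_n$ converge in $\mathbf P^\nu$-probability to a constant $c(\nu)$ for all $\nu$ in a set of positive measure. If $c$ were not almost everywhere constant there, we could find a level $c_0$ and bounded sets $E_1,E_2$ of positive measure, with $c<c_0$ on $E_1$ and $c>c_0$ on $E_2$. Then

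$$\mathbf P^{E_1}(T_n\ge c_0)\to0\qquad\text{and}\qquad\mathbf P^{E_2}(T_n<c_0)\to0.$$

By equivalence, both limits would also hold under $\mathbf Q$, which is impossible. Taking $c(\nu)=1/\nu$ and $c(\nu)=f(\nu s)$ completes the proof of Theorem 1.2. □

### 3.3 Proof of Theorem 1.3

Part (ii) follows from (1.6), because $|W_n|=\kappa\log n+O(1)$.

For part (i), define $L_n$ by (2.1) for the given windows. Under $\mathbf P_\tau$, the variable $\log L_n(\nu)$ has variance $O(|W_n|)$ and mean $\int_{W_n}\phi(\nu t)\,dt$, where

$$\phi=f\log(f/\theta)-f+\theta,\qquad\int\phi=I.$$

Apply (3.14) to $\phi-I$ and $\Delta=W_n\setminus[-2,2]$, using $V(\Delta)\le|\Delta|$. The mean then differs from $I|W_n|$ by $O(|W_n|^{3/4})$ in $L^2([a,b],d\tau)$. For $I<\gamma'<\gamma$, Chebyshev's inequality gives

$$\int_a^b\mathbf P_\tau\{\log L_n(\nu)>\gamma'|W_n|\}\,d\tau\to0. \tag{3.17}$$

Let $A_\tau=\{|\tilde\tau_n-\tau|\le e^{-\gamma|W_n|}\}$. A change of measure yields

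$$\mathbf P_\tau(A_\tau)\le\mathbf P_\tau\{\log L_n(\nu)>\gamma'|W_n|\}+e^{\gamma'|W_n|}\,\mathbf Q(A_\tau).$$

By Fubini's theorem, $\int_a^b\mathbf Q(A_\tau)\,d\tau\le2e^{-\gamma|W_n|}$. Together with (3.17), this proves the theorem. □
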